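# Complexity limits of Kantorovich-type convergence criteria for inexact Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Li gave a Kantorovich-type criterion under which the inexact Newton method converges for all residuals obeying a control of order $1+\beta$. We ask how much of such a criterion can be retained by a sufficient condition, of any form, that is checkable in polynomial time on real quadratic systems with rational coefficients. Scale the problem so that the bound on the first Newton step is one, and let $\gamma$ be the Lipschitz constant and $\eta$ the forcing term. For exact Newton steps in the $l_1$, $l_2$ or $l_\infty$ norm, every range $\gamma\le h<1/2$ is covered by a checkable condition. For fixed $\eta>0$ and the $l_p$ norm with rational $p\in(1,\infty)$, no range $\gamma\le h$ with $h>0$ is covered, assuming P ≠ NP if $p\ne2$ and the Exponential Time Hypothesis if $p=2$. In the $l_\infty$ norm with $\beta=0$, the largest valid bound on $\gamma$ is asymptotic to $(1-\eta)/2$ as $\eta\to1$. Assuming P ≠ NP and the Unique Games Conjecture, the largest checkable bound is asymptotically smaller by exactly Grothendieck's constant.

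**Keywords:** Nonlinear equation; Inexact Newton methods; Kantorovich-type theorem; Computational complexity; Grothendieck's constant

## 1. Introduction

Consider the equation
$$F(x)=0,\tag{1.1}$$
where $F$ is a continuously differentiable operator between Banach spaces, and let $F'(x_0)$ be invertible. Suppose that $\alpha\ge\|F'(x_0)^{-1}F(x_0)\|$ and that $\gamma$ is a Lipschitz constant of $F'(x_0)^{-1}F'$ on a sufficiently large ball about $x_0$. By Kantorovich's theorem [12], Newton's method started at $x_0$ converges to a solution of (1.1) if
$$\alpha\gamma\le\tfrac12.\tag{1.2}$$

For large problems the linear equations are solved only approximately, which gives the following scheme.

**Algorithm A.** For $n=0,1,\dots$, choose $s_n$ such that
$$F'(x_n)s_n=-F(x_n)+r_n,\tag{1.3}$$
where the residual $r_n$ obeys a prescribed control, and put $x_{n+1}=x_n+s_n$.

Its local theory goes back to [6,18]. For the semilocal theory, Shen and Li [17] used the controls
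$$\|F'(x_0)^{-1}r_n\|\le\eta\,\|F'(x_0)^{-1}F(x_n)\|^{1+\beta},\qquad 0\le\eta<1,\quad 0\le\beta\le1.\tag{1.4}$$
For $\beta=0$, Guo [9] had obtained the criterion
$$\alpha\gamma\le\frac{\sqrt{(4\eta+5)^3}-2\eta^2-14\eta-11}{(1+\eta)(1-\eta)^2}.\tag{1.5}$$
Shen and Li found a criterion for every $\beta$. For $\beta=0$ it reads
$$\alpha\gamma\le\frac{(1-\eta)^2}{(1+\eta)\bigl(2(1+\eta)-\eta(1-\eta)^2\bigr)},\tag{1.6}$$
and it recovers (1.2) at $\eta=0$. Later work introduced general majorants [8] and restricted convergence domains [2].

To apply these results one must bound $\gamma$. In [17, Example 4.1] this is done for a quadratic system in the $l_2$ norm by passing to the Frobenius norm, a step that can lose a factor of order $\sqrt d$ in dimension $d$. For quadratic systems $\gamma$ is a tensor norm, and computing it is NP-hard [11]. That fact does not exclude a better criterion which covers the same systems and never uses $\gamma$.

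In the present paper we study whether such a criterion exists. Rescale so that $\alpha=1$; this replaces $\gamma$ by $\alpha\gamma$ and $\eta$ by $\eta\alpha^\beta$. For quadratic systems of all dimensions in the $l_p$ norm, let $H_p(\eta)$ be the supremum of the bounds on $\gamma$ that guarantee convergence. Let $h_p(\eta)$ be the supremum of those covered by some sufficient condition checkable in polynomial time. We prove that
$$h_p(0)=H_p(0)=\tfrac12\qquad(p=1,2,\infty),\tag{1.7}$$
so for Newton's method the difficulty of computing $\gamma$ can be bypassed. For the inexact method it cannot:
$$h_p(\eta)=0<H_p(\eta)\qquad(0<\eta<1,\ \ p\in(1,\infty)\text{ rational}),\tag{1.8}$$
assuming P ≠ NP for $p\ne2$ and the Exponential Time Hypothesis (ETH) for $p=2$. In the maximum norm the loss is finite. For $\beta=0$ and $\eta\to1$,
$$H_\infty(\eta)\sim\frac{1-\eta}{2},\qquad h_\infty(\eta)\sim\frac{1-\eta}{2K_G},\tag{1.9}$$
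where $K_G$ is the real Grothendieck constant. The second relation assumes P ≠ NP and the Unique Games Conjecture (UGC). We also construct a checkable criterion for $p=2$ that covers
$$\alpha\gamma\le\tfrac12-63\sqrt d\,\eta\alpha^\beta\qquad(\eta>0),\tag{1.10}$$
and we show that improving the order of the factor $\sqrt d$ amounts to estimating tensor norms better.

The hardness results for matrix norms are quoted from [3,4,5,16]. The idea that robustness under bounded perturbations can encode a hard norm appears in the work of Poljak and Rohn [15] on interval matrices. Certification of exact Newton iterations close to a zero by crude derivative bounds is well established [10], and so is the comparison of perturbed and exact Newton sequences [13]. We know of no earlier bounds of the kind (1.8) or (1.9).

## 2. Preliminaries

Throughout, $\beta\in[0,1]$ is fixed, $\eta\in[0,1)$ is rational, and $\mathbb R^d$ carries the $l_p$ norm, where $p\ge1$ is rational or $\infty$. The rescaling above replaces $F$ by $x\mapsto\alpha^{-1}F'(x_0)^{-1}F(x_0+\alpha x)$. Accordingly, a *system* is a map
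$$F(x)=x-a+\tfrac12Q(x,x),\qquad \|a\|\le1,\tag{2.1}$$
where $Q:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ is symmetric and bilinear. Its coefficients are rational and are listed in full. The least Lipschitz constant of $F'(x)=I+Q(x,\cdot)$ on any ball is
$$\gamma=\|Q\|:=\max\{\|Q(x,y)\|:\|x\|,\|y\|\le1\}.$$
Write
$$r(x,y):=F(x)+F'(x)(y-x)=y-a+Q(x,y)-\tfrac12Q(x,x).\tag{2.2}$$
A finite or infinite sequence $x_0=0,x_1,\dots$ is *admissible* if $r_n=r(x_n,x_{n+1})$ satisfies $\|r_n\|\le\eta f_n^{1+\beta}$, where $f_n:=\|F(x_n)\|$. With $s_n=x_{n+1}-x_n$ we have
$$F(x_{n+1})=r_n+\tfrac12Q(s_n,s_n).\tag{2.3}$$

**Definition 2.1.** The pair $(F,\eta)$ is *convergent* if $F'$ is invertible along every admissible sequence and every infinite admissible sequence converges to a zero of $F$. A *test* is a deterministic algorithm that runs in time polynomial in the bit length of $(F,\eta)$ and accepts only convergent pairs. We put
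$$H_p(\eta)=\sup\{h:(F,\eta)\text{ is convergent whenever }\gamma\le h\},$$
$$h_p(\eta)=\sup\{h:\text{some test accepts }(F,\eta)\text{ whenever }\gamma\le h\},$$
where $F$ ranges over systems of all dimensions.

The test may depend on $p$, $\beta$, $\eta$ and $h$. It is free to reject convergent pairs with $\gamma>h$.

We say that a norm $\nu$ on rational arrays can be *estimated within a factor* $\Lambda$ if a polynomial-time algorithm returns a rational $\Gamma$ with $\nu\le\Gamma\le\Lambda\nu$. The first lemma collects known results on the matrix norms $\|M\|_{p\to q}$. Recall that ETH asserts that 3-SAT in $n$ variables requires time $2^{\Omega(n)}$, and that $\pi/2<K_G<1.783$.

**Lemma 2.1.**

(i) [4] For $1<p<\infty$, $p\ne2$, it is NP-hard to estimate $\|M\|_{p\to p}$ within any constant factor.

(ii) [3, Theorem 2.5] Under ETH, $\|M\|_{2\to4}$ cannot be estimated within any constant factor.

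(iii) [1] The norm $\|M\|_{\infty\to1}$ can be estimated within any fixed factor greater than $K_G$, by semidefinite programming.

(iv) It is NP-hard to estimate $\|M\|_{\infty\to1}$ within any fixed factor less than $\pi/2$ [5, Theorem 1.3]. Under UGC the same holds for every factor less than $K_G$ [16].

A proof of UGC was released in 2026 [14]. We nevertheless indicate where it is used.

**Lemma 2.2.** Let $\nu$ be the norm of bilinear maps defined above, or the $\infty\to1$ norm of square matrices. Let $A,A'$ be positive rationals computable in time polynomial in the dimension $d$. Suppose that a polynomial-time algorithm accepts all arrays with $\nu\le A$ and rejects all arrays with $\nu\ge A'$. Then, for each fixed rational $\varepsilon>0$, $\nu$ can be estimated within the factor $(1+\varepsilon)A'/A$.

**Proof.** Let $S$ be the sum of the absolute values of the entries of an array $M\neq0$. Then $\nu(M)\le S\le d^3\nu(M)$. Run the algorithm on $\tau_kM$, where $\tau_k=(1+\varepsilon)^kA/S$ and $k=0,1,\dots$. It accepts for $k=0$ and rejects once $(1+\varepsilon)^k\ge d^3A'/A$. If the first rejection occurs at $k+1$, then $\tau_k\nu(M)<A'$ and $(1+\varepsilon)\tau_k\nu(M)>A$. Hence $\Gamma=A'/\tau_k$ is the required estimate. □

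The next lemma is a criterion valid in every Banach space. It rests on a level set argument of the kind used in residual-based Newton theory (cf. [7]). Put
$$g(\eta):=\frac{2(1-\eta)}{(3-\eta)^2}.\tag{2.4}$$

**Lemma 2.3.** Let $X$ be a Banach space and $0<\gamma<g(\eta)$. Let $F$ map the ball $\{\gamma\|x\|<1\}$ into $X$, with $\gamma$-Lipschitz derivative, $F'(0)=I$ and $\|F(0)\|\le1$. Then all admissible sequences stay in this ball and $(F,\eta)$ is convergent. In particular, $H_p(\eta)\ge g(\eta)$.

**Proof.** Since $(3-\eta)^2=(1+\eta)^2+8(1-\eta)$, the hypothesis gives
$$\omega:=\sqrt{1-4\gamma}>0,\qquad q:=\eta+\frac{\gamma(1+\eta)^2}{2\omega^2}<1.$$
If $x$ is in the ball and $\|F(x)\|\le1$, then $\|x\|-\frac\gamma2\|x\|^2\le\|F(x)-F(0)\|\le2$, that is,
$$1-\gamma\|x\|\ge\omega.\tag{2.5}$$

Suppose that $x_n$ is such a point, as $x_0$ is. By Banach's lemma $\|F'(x_n)^{-1}\|\le1/\omega$. Also $\|r_n\|\le\eta f_n$, so $\|s_n\|\le(1+\eta)f_n/\omega$. For each $\tau\in[0,1]$ such that $x_n+\tau s_n$ lies in the ball,
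$$\|F(x_n+\tau s_n)\|\le(1-\tau+\tau\eta)f_n+\tfrac\gamma2\tau^2\|s_n\|^2\le(1-\tau+\tau q)f_n\le1.$$
All these points satisfy (2.5), so the segment cannot reach the boundary of the ball. Taking $\tau=1$ gives $f_{n+1}\le qf_n$. By induction $f_n\le q^n$ and $\sum\|s_n\|<\infty$. The limit satisfies (2.5) and is a zero of $F$. □

The last lemma compares two steps for a system (2.1).

**Lemma 2.4.** Let $\Gamma\ge\gamma$ and $b,\delta>0$ satisfy $b\Gamma\delta\le1/10$. Suppose that
$$\|F'(z)^{-1}\|\le b,\qquad\|F'(z)^{-1}(F'(z^+)-F'(z))\|\le\tfrac23,\qquad\|x-z\|\le\delta.$$
Then $F'(x)$ is invertible and $\|F'(x)^{-1}\|\le10b/9$. Moreover,
$$\|r(x,x^+)-r(z,z^+)\|\le\frac{\delta}{6b}\quad\Longrightarrow\quad\|x^+-z^+\|\le\delta.$$

**Proof.** The first assertion follows from Banach's lemma. Put $e=x-z$ and $e^+=x^+-z^+$. By (2.2),
$$r(x,x^+)-r(z,z^+)=F'(z)e^++(F'(z^+)-F'(z))e+Q(e,e^+)-\tfrac12Q(e,e).$$
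Applying $F'(z)^{-1}$ gives
$$\|e^+\|\le\tfrac16\delta+\tfrac23\delta+\tfrac1{10}\|e^+\|+\tfrac1{20}\delta .$$
Hence $\|e^+\|\le\frac{53}{54}\delta$. □

## 3. Checkable Kantorovich-type convergence criteria

We begin with the lower bound (1.8).

**Theorem 3.1.** Let $1<p<\infty$ and $0<\eta<1$. Assume P ≠ NP if $p\ne2$, and ETH if $p=2$. Then for no $h>0$ is there a test that accepts $(F,\eta)$ for all systems with $\|a\|=1$ and $\gamma\le h$. In particular, $h_p(\eta)=0$.

**Proof.** For a symmetric bilinear map $R$ on $\mathbb R^m$, define a system on $\mathbb R\times\mathbb R^m\times\mathbb R^m$ by
$$F(\xi,v,w)=\bigl(\xi-1,\ v,\ w+\tfrac12R(v,v)\bigr).\tag{3.1}$$
Here $\|a\|=1$, $\gamma=\|R\|$, and $F'$ is invertible everywhere. We claim that $(F,\eta)$ is not convergent if $\|R\|\ge4/\eta^2$.

By the identity $4R(x,y)=R(x+y,x+y)-R(x-y,x-y)$, there is a unit vector $u$ with $\|R(u,u)\|\ge\|R\|/2$. Take
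$$r_n=(0,\ (-1)^n\eta u,\ 0),\qquad n\ge0.$$
By (2.3), $v_{n+1}=(-1)^n\eta u$. Thus $v_{n+1}-v_n$ equals $\eta u$ for $n=0$ and $\pm2\eta u$ for $n\geq1$. The last block of (2.3) gives
$$f_{n+1}\ge\tfrac12\eta^2\|R(u,u)\|\ge1.$$
Since also $f_0=1$, the sequence is admissible. It does not converge, which proves the claim.

Suppose that a test as in the statement exists; we may take $h$ rational. Applied to (3.1), it accepts when $\|R\|\le h$ and rejects when $\|R\|\ge4/\eta^2$. By Lemma 2.2, $\|R\|$ can be estimated within a constant factor.

Let $M$ be a matrix, padded with zeros so that it is square. If $p\ne2$, put
$$R\bigl((s,x),(t,y)\bigr)=\bigl(0,\tfrac12(sMy+tMx)\bigr),\qquad s,t\in\mathbb R.$$
Then $\frac12\|M\|_{p\to p}\le\|R\|\le\|M\|_{p\to p}$, contradicting Lemma 2.1(i). If $p=2$, let $R(x,y)$ be the coordinatewise product of $Mx$ and $My$. Then $\|R(x,y)\|_2\le\|Mx\|_4\|My\|_4$, with equality for $x=y$. Hence $\|R\|=\|M\|_{2\to4}^2$, contradicting Lemma 2.1(ii). □

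**Corollary 3.1.** Make the assumptions of Theorem 3.1 and fix $\eta>0$ and $\beta$ in (1.4). No polynomial-time sufficient condition for the convergence of Algorithm A covers all rational quadratic problems satisfying the hypotheses of [17, Theorem 3.1].

**Proof.** Those hypotheses hold when the Lipschitz constant is taken to be $1$ and $\alpha=\|F'(x_0)^{-1}F(x_0)\|$ is small enough. Fix such a rational $\alpha>0$. They then hold for $x\mapsto\alpha F(x/\alpha)$ whenever $F$ is a system with $\|a\|=1$ and $\|Q\|\le\alpha$. The supposed condition would give a test accepting all these systems at any fixed rational forcing term in $(0,\eta\alpha^\beta]$, contrary to Theorem 3.1. □

For $p=1$ the constant $\gamma=\max_{i,j}\|Q(e_i,e_j)\|_1$ is computable, so $h_1=H_1$. The remaining case is the maximum norm.

**Theorem 3.2.** For $0<\eta<1$,
$$g(\eta)\le H_\infty(\eta)\le\frac{1-\eta}{2\eta^2},\qquad h_\infty(\eta)\ge\frac{g(\eta)}{K_G}.\tag{3.2}$$
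Assume further that P ≠ NP. Let $K=\pi/2$, or let $K=K_G$ and assume UGC. Then
$$\limsup_{\eta\to1}\frac{h_\infty(\eta)}{1-\eta}\le\frac{1+\beta}{2(K+\beta)}<\frac12,\tag{3.3}$$
and, when $\beta=0$,
$$h_\infty(\eta)\le\frac{1-\eta}{2K\eta^3}.\tag{3.4}$$
Thus (1.9) holds under the assumptions stated there.

**Proof.** The first inequality in (3.2) is Lemma 2.3. If $Q_k$ is the matrix of the $k$th component of $Q$, then $\gamma=\max_k\|Q_k\|_{\infty\to1}$. Given $K'>K_G$, Lemma 2.1(iii) provides $\Gamma\in[\gamma,K'\gamma]$. Accepting when $\Gamma<g(\eta)$ is a test by Lemma 2.3, and it accepts whenever $\gamma<g(\eta)/K'$. This proves the last inequality in (3.2).

For the upper bounds, take a rational $h>0$ and an $m\times m$ matrix $M$. For $\xi,\zeta,w\in\mathbb R$ and $v=(v',v'')\in\mathbb R^{2m}$, define
$$F(\xi,\zeta,v,w)=\Bigl(\xi-1,\ \ \zeta+\tfrac h2\xi^2,\ \ v,\ \ w+\tfrac12\langle v',Mv''\rangle\Bigr).\tag{3.5}$$
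Then $F'$ is invertible everywhere and $\gamma=\max\{h,\lambda\}$, where $\lambda=\|M\|_{\infty\to1}$. Put
$$\ell=\min\Bigl\{1,\ \eta+\tfrac h2(1+\eta)^2\Bigr\},\qquad\rho=\eta\ell^{1+\beta},\qquad\lambda_0=\frac{\ell-\rho}{2\rho^2}.\tag{3.6}$$
We claim that $(F,\eta)$ is not convergent if $\lambda\ge\lambda_0$.

Choose a vector of signs $\sigma=(\sigma',\sigma'')$ with $\langle\sigma',M\sigma''\rangle=\lambda$, and take
$$r_0=(\eta,\eta,\rho\sigma,0),\qquad r_n=(0,0,(-1)^n\rho\sigma,\rho)\quad(n\ge1).$$
We have $f_0=1$ and $\|r_0\|=\eta$. Since $\xi_1=1+\eta$, the second component of (2.3) gives $f_1\ge\ell$. Moreover $v_{n+1}=(-1)^n\rho\sigma$ for all $n\ge0$. For $n\ge1$, the last component of (2.3) therefore gives
$$f_{n+1}\ge\rho+2\lambda\rho^2\ge\ell.$$
Thus $\|r_n\|=\rho\le\eta f_n^{1+\beta}$ for all $n\ge1$. The sequence is admissible and does not converge, as claimed.

Now take $m=1$ and $h=\lambda=(1-\eta)/(2\eta^2)$. Then $\frac h2(1+\eta)^2\ge1-\eta$, so $\ell=1$, $\rho=\eta$ and $\lambda_0=\lambda$. This completes the proof of (3.2).

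Next suppose that a test accepts $(F,\eta)$ whenever $\gamma\le h$. On (3.5) it accepts for $\lambda\le h$ and rejects for $\lambda\ge\lambda_0$. Apply Lemma 2.2 with a rational $A'$ slightly larger than $\lambda_0$ and a small $\varepsilon$. Lemma 2.1(iv) then forces
$$\lambda_0\ge Kh.\tag{3.7}$$
If $\beta=0$, then $\lambda_0=(1-\eta)/(2\eta^2\ell)$ and $\ell\ge\eta$, so (3.4) follows.

For general $\beta$, fix a rational $c$ with $\frac{1+\beta}{2(K+\beta)}<c<\frac12$. Put $\epsilon=1-\eta$ and $h=c\epsilon$. As $\epsilon\to0$,
$$\ell=1-(1-2c)\epsilon+O(\epsilon^2),\qquad \ell-\rho=\bigl(1+\beta(1-2c)\bigr)\epsilon+O(\epsilon^2),\qquad\rho\to1.$$
Consequently $\lambda_0/h\to\frac{1+\beta}{2c}-\beta<K$. Hence (3.7) fails for all $\eta$ close to $1$, and $h_\infty(\eta)\le c(1-\eta)$ for these $\eta$. This proves (3.3). □

We now construct a test for small forcing terms. It uses a rational upper bound $\Gamma\ge\gamma$, which may be very crude.

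**Algorithm T$[F,\eta,\Gamma]$.** Let $\eta>0$. Put $b=(120\,\eta\max\{1,\Gamma\})^{-1/2}$, and let $N$ be the least integer with $4^{-N}\le\eta/2$.

1. Put $z_0=0$. For $0\le n<N$, obtain $z_{n+1}$ from $z_n-F'(z_n)^{-1}F(z_n)$ by rounding each coordinate down to a multiple of $\eta^2/d$. Put $z_{N+1}=z_N$. Reject as soon as some $F'(z_n)$ is singular or $\|z_n\|>3$.

2. Accept if and only if, for $0\le n\le N$,
$$\|F'(z_n)^{-1}\|\le b,\qquad\|F'(z_n)^{-1}(F'(z_{n+1})-F'(z_n))\|\le\tfrac23,\tag{3.8}$$
$$\|F'(z_n)\|\le2,\qquad\|r(z_n,z_{n+1})\|\le\eta,\qquad\|F(z_{n+1})\|\le\tfrac12.\tag{3.9}$$

**Theorem 3.3.** Let $p\in\{1,2,\infty\}$, $\eta>0$ and $\Gamma\ge\gamma$. Algorithm T runs in time polynomial in the bit length of $(F,\eta,\Gamma)$ and accepts only convergent pairs. It accepts whenever
$$125\,\eta\max\{1,\Gamma\}\le1-2\gamma.\tag{3.10}$$

**Proof.** The points $z_n$ are bounded and lie on a fixed grid, and $N=O(\log(2/\eta))$. Thus all numbers involved have polynomial length. For $p=1,\infty$ the norms are explicit. For $p=2$, an inequality $\|A\|\le t$ with $t^2$ rational says that $t^2I-A^TA$ is positive semidefinite, which is decidable in polynomial time.

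*Accepted pairs are convergent.* Put $z_n=z_N$ for $n>N$. Then (3.8) and (3.9) hold for all $n$. The case $n=0$ gives $b\ge1$. Let $\delta=12b\eta$, so that $b\max\{1,\Gamma\}\delta=1/10$. In particular $\delta\le1/10$ and $\eta\le1/120$. We show that every admissible sequence satisfies
$$\|x_n-z_n\|\le\delta,\qquad f_n\le1.\tag{3.11}$$
This is clear for $n=0$. If it holds for $n$, then
$$\|r_n-r(z_n,z_{n+1})\|\le2\eta=\frac{\delta}{6b}.$$
Lemma 2.4 gives $\|x_{n+1}-z_{n+1}\|\le\delta$, and then $f_{n+1}\le\frac12+2\delta+\frac12\Gamma\delta^2<1$. This proves (3.11).

By Lemma 2.4, all $F'(x_n)$ are invertible and $\|s_n\|\le\frac{10}9b(1+\eta)f_n$. For $n\ge N$ we also have $\|s_n\|\le2\delta$. Using both bounds in (2.3), we get
$$f_{n+1}\le\Bigl(\eta+\frac{1+\eta}{9}\Bigr)f_n\le\tfrac12f_n\qquad(n\ge N).$$
Hence $\sum\|s_n\|<\infty$, and $x_n$ converges to a zero of $F$.

*Condition (3.10) implies acceptance.* Put $\mu=\sqrt{1-2\gamma}>0$. Let $y_n$ and $t_n$ be the exact Newton sequences starting at $0$ for $F$ and for $\frac\gamma2t^2-t+1$, respectively. Kantorovich's theorem gives
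$$\|y_{n+1}-y_n\|\le\Delta_n:=t_{n+1}-t_n.$$
The numbers $u_n=1-\gamma t_n$ satisfy $u_{n+1}=\frac12(u_n+\mu^2/u_n)$. Therefore
$$u_n\ge\mu,\qquad\gamma\Delta_n\le\tfrac12u_n\le u_{n+1},\qquad\|F'(y_n)^{-1}\|\le1/u_n.\tag{3.12}$$
Since $\Delta_0=1$ and $\Delta_{n+1}=\gamma\Delta_n^2/(2u_{n+1})$, it follows that $\Delta_n\le2^{-n}$ and $t_n\le2$. By (2.3), $\|F(y_n)\|\le4^{-n}$.

Put $\delta'=12\eta^2/\mu$. By (3.10),
$$\delta'\le\eta/10\le\mu/1000,\qquad b\ge1.02/\mu.$$
We claim that $\|z_n-y_n\|\le\delta'$ for $0\le n\le N$. Suppose that this holds for some $n$, as it does for $n=0$. Then $\|z_n\|\le3$ and $\gamma\|z_n\|\le1-0.99u_n$, so
$$\|F'(z_n)\|\le2,\qquad\|F'(z_n)^{-1}\|\le1.02/u_n\le b.\tag{3.13}$$
If $n<N$, the rounding error has norm at most $\eta^2$, whence
$$\|r(z_n,z_{n+1})\|\le2\eta^2=\mu\delta'/6.\tag{3.14}$$
Apply Lemma 2.4 with $z=y_n$, $z^+=y_{n+1}$, and with $1/\mu,\gamma,\delta'$ in place of $b,\Gamma,\delta$. Its hypotheses hold by (3.12), (3.14) and $r(y_n,y_{n+1})=0$. This proves the claim for $n+1$.

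The second inequality in (3.8) is trivial for $n=N$. For $n<N$ its left side is at most
$$\frac{1.02}{u_n}\,\gamma(\Delta_n+2\delta')\le0.51+1.02\,\frac{\delta'}{\mu}<\frac23.$$
Finally, $\|F'\|\le2$ on the segment from $y_n$ to $z_n$, so $\|F(z_n)\|\le4^{-n}+\eta/5$ for $n\le N$. This is at most $\frac12$ for $n\ge1$, and it gives $\|r(z_N,z_{N+1})\|=\|F(z_N)\|\le\eta$. Together with (3.13) and (3.14), this establishes (3.8) and (3.9). □

**Corollary 3.2.**

(i) For $p\in\{1,2,\infty\}$, $h_p(0)=H_p(0)=\frac12$.

(ii) For $p=2$, a single test accepts all pairs with $\eta>0$ and $\gamma\le\frac12-63\sqrt d\,\eta$.

(iii) For $p=\infty$, a single test accepts all pairs with $\eta>0$ and $\gamma\le\frac12-63\eta$.

**Proof.** (i) Fix a rational $h\in(0,\frac12)$. Let $\Gamma$ be the sum of the absolute values of the coefficients of $Q$, and run Algorithm T with $\eta=(1-2h)/(125\max\{1,\Gamma\})$. It accepts whenever $\gamma\le h$, and the exact Newton sequence is admissible. Conversely, $x-1-\frac\gamma2x^2$ has no real zero for $\gamma>\frac12$.

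(ii) Let $\Gamma_F$ be the least constant with $\|Q(x,\cdot)\|_F\le\Gamma_F\|x\|_2$, where $\|\cdot\|_F$ is the Frobenius norm. It is the largest singular value of a $d^2\times d$ matrix, and $\gamma\le\Gamma_F\le\sqrt d\,\gamma$. Compute a rational $\Gamma\in[\Gamma_F,2\Gamma_F]$. For the pairs in question $\Gamma\le\sqrt d$, so (3.10) holds.

(iii) Since $K_G<2$, Lemma 2.1(iii) provides $\Gamma\in[\gamma,2\gamma]$. For the pairs in question $\Gamma\le1$, so (3.10) holds. □

The product $\eta\Gamma$ in (3.10) is of the right order. The next theorem, which needs no complexity assumption, identifies the checkable forcing terms in the $l_2$ norm with the reciprocals of the attainable estimation factors, up to constants and a change of dimension.

**Theorem 3.4.** Let $p=2$, and let $\Lambda(d)>1$ be rational and computable in time polynomial in $d$.

(i) If the norm of symmetric bilinear maps on $\mathbb R^d$ can be estimated within the factor $\Lambda(d)$, then some test accepts all pairs with $0<\eta\le(1-2\gamma)/(125\Lambda(d))$.

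(ii) If, for a fixed rational $h>0$, some test accepts $(F,1/\Lambda(d))$ for all $d$ and all systems on $\mathbb R^d$ with $\gamma\le h$, then that norm can be estimated within the factor $6\Lambda(4d+1)/h$.

**Proof.** Assertion (i) follows from Theorem 3.3.

For (ii), note that in a real Euclidean space a symmetric bilinear map $R$ satisfies $\|R\|=\max_{\|z\|=1}\|R(z,z)\|$, because each $\langle R(\cdot,\cdot),w\rangle$ is a symmetric form. Given $Q\ne0$ on $\mathbb R^d$, put
$$c(x,y)=\langle Q(x,x),y\rangle,\qquad\tau=\frac{2}{\sqrt3}\|Q\|.$$
Let $R$ be the symmetric bilinear map on $\mathbb R^{2d}$ with $R(z,z)=\nabla c(z)$. For a unit vector $z=(x,y)$ with $\|x\|^2=s$,
$$\|R(z,z)\|^2\le\bigl(4s(1-s)+s^2\bigr)\|Q\|^2\le\tau^2,$$
so $\|R\|\le\tau$. The maximum of $c$ on the unit sphere is $\|Q\|\max_s s\sqrt{1-s}=\tau/3$. At a maximizer $u$, the Lagrange condition and Euler's identity give $R(u,u)=\tau u$. The matrix $R(u,\cdot)=\frac12\nabla^2c(u)$ is real and symmetric.

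Extend $R$ complex-bilinearly to $\mathbb C^{2d}\cong\mathbb R^{4d}$, and consider the real system
$$F(\xi,z)=\bigl(\xi-1,\ z+\tfrac12R(z,z)\bigr)\quad\text{on }\mathbb R^{4d+1}.\tag{3.15}$$
Splitting both arguments of $R$ into real and imaginary parts shows that its Lipschitz constant is at most $2\tau\le3\|Q\|$.

At $z=(\zeta-1)u/\tau$, with $\zeta\in\mathbb C$, the second block of $F$ equals $(\zeta^2-1)u/(2\tau)$. Its derivative is $I+\frac{\zeta-1}{\tau}R(u,\cdot)$, which maps $u$ to $\zeta u$ and is invertible for nonreal $\zeta$. On these points, with $\xi=1$, an exact Newton step therefore acts as
$$\zeta\mapsto\tfrac12(\zeta+1/\zeta).$$
This map interchanges $i/\sqrt3$ and $-i/\sqrt3$.

Take $r_0=(0,(i/\sqrt3-1)u/\tau)$ and $r_n=0$ for $n\ge1$. Then $\|r_0\|=1/\|Q\|$, and the iterates have period two from $x_1$ on. So $(F,\eta)$ is not convergent if $\|Q\|\ge1/\eta$. With $\eta=1/\Lambda(4d+1)$, the test accepts (3.15) when $\|Q\|\le h/3$ and rejects it when $\|Q\|\ge\Lambda(4d+1)$. Lemma 2.2 with $\varepsilon=1$ completes the proof. □

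## 4. Concluding remarks

We first compare our bounds with those of [8,9,17] for $\beta=0$. As $\eta\to1$, the right side of (1.6) is asymptotic to $(1-\eta)^2/8$. The same is true of the bound $(1-\eta)^2/(2(1+\eta)^2)$ given by [8] in the Lipschitz case. The right side of (1.5) is asymptotic to $\frac2{27}(1-\eta)$. Lemma 2.3 raises this coefficient to $\frac12$, and (3.2) shows that no criterion valid in all Banach spaces can raise it further. Even the checkable bound $g(\eta)/K_G$ exceeds the earlier ones for $\eta$ near $1$. For small $\eta$, (1.6) remains better than (2.4).

If the theorem of [17] is applied with an overestimate $\Gamma$, it requires at least $\alpha\Gamma\le\frac12$, however small $\eta$ is. In the original variables, (3.10) reads
$$125\,\eta\alpha^\beta\max\{1,\alpha\Gamma\}\le1-2\alpha\gamma .$$
Thus, for quadratic systems, an overestimate can be paid for entirely by the forcing term. Its effect enters through $\Gamma\eta\alpha^{1+\beta}$, which gives the controls with $\beta>0$ an advantage when $\alpha$ is small.

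The bounds derived from P ≠ NP also hold, under the assumption NP ≠ coNP, for tests that may use a certificate of polynomial length, such as a majorizing function tailored to the system. Indeed, in the reductions above such a certificate proves an upper bound on the norm, while rational vectors prove a lower bound. An NP-hard estimate could then be guessed and verified in polynomial time.

Our lower bounds concern the conclusion of [17, Theorem 3.1], namely convergence for all residuals allowed by (1.4), in unbounded dimension. They do not concern the existence of a solution or the behavior of one particular inner solver. For instance, one exact Newton step solves (3.1). For $\beta>0$, (3.3) shows a strict loss in the maximum norm, but we have not determined its exact size.

We close with a numerical instance of Theorem 3.2.

**Example 4.1.** Let $p=\infty$, $\beta=0$ and $\eta=0.9$. The criteria (1.6) and (1.5) require $\alpha\gamma\le0.0013\ldots$ and $\alpha\gamma\le0.0079\ldots$, respectively. By (3.2),
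$$0.0453<H_\infty(0.9)<0.0618,\qquad h_\infty(0.9)>0.0254 .$$
If P ≠ NP, then (3.4) with $K=\pi/2$ gives $h_\infty(0.9)<0.0437$. Thus $\alpha\gamma\le0.045$ guarantees convergence, but unless P = NP no polynomial-time sufficient condition covers all the quadratic systems that satisfy it.

## References

[1] N. Alon, A. Naor, Approximating the cut-norm via Grothendieck's inequality, SIAM J. Comput. 35 (2006) 787–803.

[2] I.K. Argyros, S. George, Expanding the applicability of inexact Newton methods using restricted convergence domains, Appl. Math. (Warsaw) 44 (2017) 123–133.

[3] B. Barak, F.G.S.L. Brandão, A.W. Harrow, J. Kelner, D. Steurer, Y. Zhou, Hypercontractivity, sum-of-squares proofs, and their applications, in: Proc. STOC 2012; arXiv:1205.4484.

[4] A. Bhaskara, A. Vijayaraghavan, Approximating matrix $p$-norms, in: Proc. SODA 2011; arXiv:1001.2613.

[5] J. Briët, O. Regev, R. Saket, Tight hardness of the non-commutative Grothendieck problem, in: Proc. FOCS 2015; arXiv:1412.4413.

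[6] R.S. Dembo, S.C. Eisenstat, T. Steihaug, Inexact Newton methods, SIAM J. Numer. Anal. 19 (1982) 400–408.

[7] P. Deuflhard, Newton Methods for Nonlinear Problems, Springer, Berlin, 2004.

[8] O.P. Ferreira, B.F. Svaiter, A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance, J. Complexity 28 (2012) 346–363.

[9] X. Guo, On semilocal convergence of inexact Newton methods, J. Comput. Math. 25 (2007) 231–242.

[10] J.D. Hauenstein, F. Sottile, Algorithm 921: alphaCertified: certifying solutions to polynomial systems, ACM Trans. Math. Software 38 (2012), Article 28.

[11] C.J. Hillar, L.-H. Lim, Most tensor problems are NP-hard, J. ACM 60 (2013), Article 45.

[12] L.V. Kantorovich, G.P. Akilov, Functional Analysis, second ed., Pergamon, Oxford, 1982.

[13] P. Lancaster, Error analysis for the Newton–Raphson method, Numer. Math. 9 (1966) 55–68.

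[14] OpenAI, preprint proving the Unique Games Conjecture, 2026, as cited in: S. Heilman, On the Propeller Conjecture, arXiv:2610.32158.

[15] S. Poljak, J. Rohn, Checking robust nonsingularity is NP-hard, Math. Control Signals Systems 6 (1993) 1–9.

[16] P. Raghavendra, D. Steurer, Towards computing the Grothendieck constant, in: Proc. SODA 2009, pp. 525–534.

[17] W. Shen, C. Li, Kantorovich-type convergence criterion for inexact Newton methods, Appl. Numer. Math. 59 (2009) 1599–1611.

[18] T.J. Ypma, Local convergence of inexact Newton methods, SIAM J. Numer. Anal. 21 (1984) 583–590.
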